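# Degeneracy Needs Independence: Tight Polynomial Regret for Network Revenue Management with Almost Independent Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Ma and Zhang proved that Network Revenue Management with finitely many consumption vectors and reward densities bounded away from zero admits $O(\log^2T)$ regret over $T$ IID arrivals, even under degeneracy. We determine how far the IID hypothesis can be relaxed in two standard directions. If arrivals are only $k$-wise independent, with $k$ even and at most a small multiple of $\log T$, the optimal worst-case regret is $\Theta(k^2T^{1/(k+1)})$. Pairwise independence therefore costs $T^{1/3}$, and the log-squared guarantee survives exactly when $k=\Omega(\log T)$. If the law of the whole arrival sequence is within relative entropy $\eta\in[1,T]$ of the IID law, the rate is $\Theta(\eta^{2/3}T^{1/3})$. The lower bounds hold even for policies that know the law. By contrast, pairwise independence suffices for $O(\log T)$ regret under discrete rewards, non-degeneracy, or second-order growth.

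## 1. Introduction

In Network Revenue Management (NRM), a seller with fixed stocks of several resources meets $T$ queries, one at a time. Each query offers a reward for a bundle of resources and must be accepted or rejected on arrival. The *regret* of a policy is the expected amount by which it trails the best allocation in hindsight.

Regret well below $\sqrt T$ was first obtained either for discrete rewards or under a non-degeneracy condition on the fluid relaxation. Jiang, Ma and Zhang (2022), hereafter JMZ, removed both restrictions at the cost of one more logarithm. This suggests that degeneracy is almost harmless. We show that this conclusion depends on the independence of arrivals far more than the earlier results do.

> **Our contribution.** We find the optimal regret in the JMZ model when the IID assumption is slightly weakened. It is polynomial in $T$, while the discrete and non-degenerate models keep logarithmic regret.

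**NRM with discrete rewards.** Arlotto and Gurvich (2019) obtain bounded regret for one resource. Bumpensanti and Wang (2020) and Vera and Banerjee (2021) obtain it for networks. The last of these analyses also tolerates dependent arrivals whose counts concentrate.

**NRM with continuous rewards and stable prices.** Lueker (1998), Li and Ye (2022) and Bray (2019) prove logarithmic-level bounds under regularity conditions. JMZ obtain $O(\log T)$ under a second-order growth condition. Chen and Wang (2025) identify uniqueness of the fluid dual as the property that matters for re-solving.

**NRM with continuous rewards and degeneracy.** Besbes, Kanoria and Kumar (2022) prove $O(\log^2T)$ regret for the multi-secretary problem with gaps in the support, and JMZ prove it for networks. Zhang (2026a) shows that this rate is tight. The polynomial lower bounds of Besbes et al. and Zhang (2026b) require thin probability mass near an acceptance threshold. All these results concern IID arrivals. Our instances have densities bounded above and below.

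### 1.1. Polynomial Regret for NRM with Almost Independent Arrivals

We study two relaxations. In the first, every $k$ queries have exactly the joint law they would have in the IID model. In the second, the law of the whole sequence has relative entropy at most $\eta$ from the IID law. The table summarizes our results for even $k\le\kappa_0\log T$, where $\kappa_0>0$ is a constant. The rates for $k+1$ equal those for $k$.

| Setting | $k$-wise independence | Relative entropy $\eta$ |
|---|---|---|
| JMZ model, worst case | $\Theta(k^2T^{1/(k+1)})$ | $\Theta(\eta^{2/3}T^{1/3})$ |
| Capacity $\rho T$, non-unique fluid dual | $\Theta(k^2T^{1/(k+2)})$ | not determined |
| Capacity $\rho T$, unique fluid dual | $O(\log T)$ | $O(\log T+\eta)$ |
| Discrete rewards, or second-order growth | $O(\log T)$ | $O(\log T+\eta)$ |

The two middle rows apply to every network with bounded densities and every $\rho$ that is regular in the sense of Definition 1. Under pairwise independence they give a dichotomy between $O(\log T)$ and $\Theta(T^{1/4})$, decided by dual uniqueness. The first row shows that one nat of deviation, in total over the horizon, raises the regret from $\log^2T$ to $T^{1/3}$.

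### 1.2. Further Related Work

Limited independence has been studied for prophet inequalities, where the criterion is a competitive ratio (Caragiannis et al. 2021, Dughmi et al. 2023, Abdallah and Wajc 2026). Lim and Shanthikumar (2007) use relative entropy to model demand uncertainty in revenue management. Balseiro, Lu and Mirrokni (2023) treat ergodic and corrupted inputs at the $\sqrt T$ scale.

Several of our tools come from earlier work. Our policy combines the boundary attraction of JMZ and Besbes et al. with infrequent re-solving, as in Bumpensanti and Wang (2020). The telescoping of hindsight values follows Vera and Banerjee (2021) and JMZ. Lemma 4 is a form of JMZ's Lipschitz lemma, proved by the proximity method of Cook et al. (1986) and Hochbaum and Shanthikumar (1990). Bun and Steinke (2015) and Derksen et al. (2024) show that sums of $k$-wise independent bits can have heavy tails. Lemma 3 adapts the duality and hypercontractivity argument of O'Donnell and Zhao (2018). The main new ingredients are the trade-off in Lemma 2 and the sample-path bound in Lemma 6.

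## 2. Problem Formulation and Our Approach

There are $m$ resources with capacities $C\in\mathbb R^m_{\ge0}$, and $n$ types. Type $j$ has probability $p_j>0$, consumption vector $a_j\ge0$ and reward distribution $F_j$. Let $A$ be the matrix with columns $a_j$. We impose JMZ's assumption throughout.

**Assumption 1.** Each $F_j$ is supported on a bounded interval in $[0,\infty)$. It is either a point mass or has a density at least $\alpha>0$ on that interval.

The function $R_j(u)=F_j^{-1}(1-u)$ is then nonincreasing and $\Lambda$-Lipschitz on $[0,1]$. Here $\Lambda=1/\alpha$, or $\Lambda=0$ if every $F_j$ is a point mass. Query $t$ has a type $j_t$ and a *rank* $U_t\in(0,1)$. Its size is $\tilde a_t=a_{j_t}$ and its reward is $\tilde r_t=R_{j_t}(U_t)$. A continuous reward reveals its rank. For a point mass, the policy draws an independent uniform rank itself.

Let $P$ be the IID law, under which ranks are uniform and independent of types. Let $\mathcal Q_k$ be the set of laws under which every $k$ queries are distributed as under $P$. Let $\mathcal B_\eta=\{Q:\mathrm{KL}(Q\|P)\le\eta\}$.

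An online policy $\pi$, possibly randomized, chooses $x_t\in\{0,1\}$ subject to $\sum_t\tilde a_tx_t\le C$, and earns $V^\pi=\sum_t\tilde r_tx_t$. With $V^{\rm off}$ the integral hindsight optimum, define

$$\mathrm{Regret}_Q(\pi)=\mathbb E_Q[V^{\rm off}-V^\pi],\qquad \mathcal R(\mathcal Q,C)=\inf_\pi\sup_{Q\in\mathcal Q}\mathrm{Regret}_Q(\pi).$$

Unmarked norms are sup norms. Constants, including those hidden by $O(\cdot)$ and $\lesssim$, may depend on $(a_j,p_j,F_j)_j$ and on a fixed capacity rate $\rho$. They never depend on $T$, $C$, $k$ or $\eta$.

**The fluid relaxation.** Put $\bar a(q)=\sum_jp_jq_ja_j$. The program $\mathrm{Fld}(c,s)$ maximizes $s\sum_jp_j\int_0^{q_j}R_j$ over $q\in[0,1]^n$ subject to $s\bar a(q)\le c$. A price vector $\mu\ge0$ *supports* $q$ if, for every $j$,

$$q_j>0\Rightarrow a_j^\top\mu\le R_j(q_j),\qquad q_j<1\Rightarrow a_j^\top\mu\ge R_j(q_j).\tag{1}$$

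For an optimal $q$, the optimal duals are exactly the supporting prices that vanish on slack resources.

**Definition 1.** Suppose every $F_j$ has a bounded density. Let $q^*$ be the unique solution of $\mathrm{Fld}(\rho,1)$, let $\mathcal M$ be its polyhedron of optimal duals, and put $x_t^*=\mathbf 1\{U_t\le q^*_{j_t}\}$. The rate $\rho$ is *regular* if $\mathcal M$ has a vertex with all coordinates positive and $\tilde a_tx_t^*$ has a nonsingular covariance matrix under $P$. It is *degenerate* if $\mathcal M$ is not a singleton.

**Example 1.** Take one resource and two equally likely unit-size types, with rewards uniform on $[0,1]$ and on $[2,3]$. Then $\rho=1/2$ is regular and degenerate, with $\mathcal M=[1,2]$.

**Example 2.** Take three equally likely itineraries $(1,0)$, $(0,1)$ and $(1,1)$, all with rewards uniform on $[2,3]$. Then $\rho=(1/3,1/3)$ is regular and degenerate. Here $\mathcal M$ is the triangle with vertices $(1,2)$, $(2,1)$ and $(2,2)$.

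**The hindsight relaxation.** For a block $G$ of periods, let

$$N_j^G(u)=\#\{t\in G:j_t=j,\ U_t\le u\},\qquad D_j^G(u)=N_j^G(u)-|G|p_ju.$$

Write $N^G(q)=(N_j^G(q_j))_j$ and $\|D^G\|=\sup_{j,u}|D^G_j(u)|$. For $0\le y\le N_j^G(1)$, let $W_j^G(y)$ be the reward from serving $y$ type-$j$ queries of $G$ in increasing order of rank, the last possibly fractionally. This function is concave. Let $\mathrm{LP}(c,G)$ denote both the program $\max\{\sum_jW_j^G(y_j):Ay\le c\}$ and its value.

Call $G$ *$(\Delta,q)$-balanced* if $|D_j^G(1)|\le\Delta$ and $|D_j^G(u)|\le\Delta+\frac12p_j|G||u-q_j|$ for all $j$ and $u$. In that case

$$\tfrac12p_j|G||u-q_j|-2\Delta\le|N_j^G(u)-N_j^G(q_j)|\le\tfrac32p_j|G||u-q_j|+2\Delta.\tag{2}$$

The following estimate is used for both the lower and the upper bounds. All lemmas are proved in the appendices.

**Lemma 1.** Let $G$ be $(\Delta,q)$-balanced, $\theta=R_j(q_j)$ and $v=|y-N_j^G(q_j)|$. Then

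$$0\le\theta y+\sum_{t\in G:\,j_t=j}(\tilde r_t-\theta)^+-W_j^G(y)\le\frac{2\Lambda v(v+2\Delta)}{p_j|G|}.$$

### 2.1. Lower Bounds from Hidden Surges

**The cost of a buffer.** We first give the intuition, using Example 1. Suppose that with $s$ periods left, a policy holds $x$ units beyond the expected high-reward demand. Selling them to low-reward queries late, rather than evenly over the horizon, costs about $x^2/s$. Not holding them costs about $x$ if high-reward demand surges by $x$.

Under $k$-wise independence, such a surge can have probability about $(ks/x^2)^{k/2}$. The two costs balance at $x^2/s\approx ks^{1/(k+1)}$, and about $k$ doubling scales of $s$ contribute comparably.

**Why both features are needed.** With discrete rewards the buffer is free. With stable dual prices an unbuffered surge costs only $x^2/s$. Neither of the classical models faces this trade-off.

### 2.2. Upper Bounds on Every Sample Path

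JMZ's analysis uses the independence of the current reward from the past and the future. We replace it with a deterministic bound in terms of the discrepancies $D^G$. Thresholds are chosen adaptively, so discrepancies must be controlled uniformly over thresholds. Direct chaining loses logarithmic factors when $k=2$. We avoid this loss by discounting thresholds that are far from the initial fluid solution.

## 3. Polynomial Lower Bounds under Degeneracy

Fix a regular degenerate $\rho$. Let $\mu^0>0$ be a vertex of $\mathcal M$, let $\mu^1$ be another point of $\mathcal M$, and put $\delta=\mu^1-\mu^0$. All resources bind, so $\rho=\bar a(q^*)$. Regularity also gives $\rho>0$.

Since $\mu^0$ is a positive vertex, there is a set $J$ of $m$ types with linearly independent sizes and $a_j^\top\mu^0=R_j(q_j^*)$. For $j\in J$, put $e_j=1$ if $q_j^*<1$ and $e_j=-1$ otherwise. Let $H$ be the invertible matrix with columns $e_ja_j$, $j\in J$.

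### 3.1. Surges and Buffers

If $0<q_j^*<1$, then (1) gives $\delta^\top a_j=0$. Therefore

$$\delta^\top(\tilde a_tx_t^*-\rho)=\zeta_{j_t},\qquad\text{where }\zeta_j=q_j^*\,\delta^\top a_j-\delta^\top\rho.$$

Under $P$ this variable has mean zero and, by regularity, positive variance.

We generate queries from hidden signs $\omega\in\{\pm1\}^T$. Given $\omega$, the queries are independent. Query $t$ has type $j$ with probability $p_j(1+\omega_t\zeta_j/\|\zeta\|)$, and an independent uniform rank. Uniform signs produce $P$. Moreover $\mathbb E[\zeta_{j_t}\mid\omega]=\beta\omega_t$, where $\beta=\sum_jp_j\zeta_j^2/\|\zeta\|>0$.

Given $z>0$, the *surge law* $P_s$ uses independent signs with mean $0$ in the first $T-s$ periods and mean $2z/(\beta\sqrt s)$ in the last $s$. Take an integer $S\le T/2$ and a set $\mathcal S\subseteq\{1,\dots,S\}$, and put $\lambda=\sum_{s\in\mathcal S}1/s$. We seek laws that satisfy, as measures,

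$$Q\ \ge\ \tfrac12P+\sum_{s\in\mathcal S}zs^{-3/2}P_s.\tag{3}$$

**Lemma 2.** There are constants $K_1,K_2,\kappa_1>0$ with the following property. Suppose

$$z^2\ge\log T,\qquad 2z\le\beta\sqrt{\min\mathcal S},\qquad\max\{\sqrt T,\,K_1z\sqrt S\}\le X\le T/K_1.\tag{4}$$

Let $\mathcal E$ be the event that

$$H^{-1}\Big(C-\rho T-\sum_{t\le T-S}(\tilde a_tx_t^*-\rho)\Big)\in[2X,4X]^m.$$

If $Q$ satisfies (3), then every policy has

$$\mathrm{Regret}_Q(\pi)\ge\kappa_1\lambda z^2P(\mathcal E)-K_2(\lambda+X^2/T).\tag{5}$$

The next lemma hides the surges from every set of $k+1$ queries.

**Lemma 3.** Let $k$ be even and let $\nu=4z^2/\beta^2$ satisfy $k\le\nu\le\min\mathcal S$. If

$$(9e\nu/k)^{k/2}\sum_{s\in\mathcal S}zs^{-3/2}\le\tfrac14,$$

then some $Q\in\mathcal Q_{k+1}$ satisfies (3).

### 3.2. Regret Analysis

**Theorem 1.** Let $\rho$ be regular and degenerate. There is $\kappa_0>0$ such that for all large $T$, all even $k\in[2,\kappa_0\log T]$ and all $\eta\in[1,T]$:

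1. $\sup_C\mathcal R(\mathcal Q_{k+1},C)\gtrsim k^2T^{1/(k+1)}$;
2. $\mathcal R(\mathcal Q_{k+1},\rho T)\gtrsim k^2T^{1/(k+2)}$;
3. $\sup_C\mathcal R(\mathcal B_\eta,C)\gtrsim\eta^{2/3}T^{1/3}$.

In each case a single law $Q$ forces the stated regret on every policy, including policies that know $Q$.

**Proof of Theorem 1.** We choose small constants $\tau$, $\gamma$ and $\kappa_0$, in that order.

For parts 1 and 2, let $\mathcal S$ consist of the integers in $(Se^{-k},S]$, and set

$$\begin{aligned}
\text{part 1:}\quad&z^2=\gamma kT^{1/(k+1)},&&S=\lceil\tau T\rceil,&&X=K_1z\sqrt S,&&C=\rho T+3XH\mathbf 1;\\
\text{part 2:}\quad&z^2=\gamma kT^{1/(k+2)},&&S=\lfloor T/(K_1z)^2\rfloor,&&X=\sqrt T,&&C=\rho T.
\end{aligned}$$

From $e^x\ge x^2/2$ we get $kT^{1/(k+2)}\ge(\log T)/(8\kappa_0)$. For small $\kappa_0$ and large $T$, we therefore have $\log T\le z^2\le T^{1/3}\log T$, $\nu\ge k$ and $Se^{-k}\ge\sqrt T$. It follows that (4) holds, $C\ge0$ and $\lambda=k+o(1)$.

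Since $\sum_{s\in\mathcal S}s^{-3/2}\le3e^{k/2}/\sqrt S$, Lemma 3 applies whenever

$$\frac z{\sqrt S}\Big(\frac{K_3z^2}k\Big)^{k/2}\le1,\qquad K_3=432e^2/\beta^2.$$

The left side is at most $\sqrt{\gamma k/\tau}\,(K_3\gamma)^{k/2}$ in part 1, and at most $2K_1\gamma k(K_3\gamma)^{k/2}$ in part 2. For small $\gamma$, both are at most $1$ for every $k\ge2$. Thus (5) holds for some $Q\in\mathcal Q_{k+1}$.

In part 1, $X^2/T\to\infty$, so $P(\mathcal E)\to1$ by Chebyshev's inequality. Also $X^2/T\le2K_1^2\tau z^2$. For small $\tau$, the right side of (5) is therefore $\Omega(kz^2)$.

In part 2, $S=O(T/\log T)$. The central limit theorem and the nonsingular covariance show that $P(\mathcal E)$ tends to a positive constant, uniformly in $k$. As $X^2/T=1$, the right side of (5) is again $\Omega(kz^2)$.

For part 3, take $z=\gamma\eta^{1/3}T^{1/6}$ and define $S$, $X$ and $C$ as in part 1. Let $\mathcal S$ consist of the integers in $(S/e,S]$, and put $b=\sum_{s\in\mathcal S}zs^{-3/2}\le5z/\sqrt S$. Since $\gamma T^{1/6}\le z\le\gamma\sqrt T$, a small $\gamma$ ensures (4), $C\ge0$ and $b\le1/2$ for large $T$. The law

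$$Q=(1-b)P+\sum_{s\in\mathcal S}zs^{-3/2}P_s$$

satisfies (3). A sign with mean $x$ has relative entropy at most $x^2$ from a uniform sign, so data processing gives $\mathrm{KL}(P_s\|P)\le4z^2/\beta^2$. By convexity,

$$\mathrm{KL}(Q\|P)\le\frac{20z^3}{\beta^2\sqrt{\tau T}}\le\eta$$

for small $\gamma$. As in part 1, (5) gives regret $\Omega(z^2)$. ∎

## 4. Policy with Matching Regret

This section uses only Assumption 1.

### 4.1. Myopic Regret of an Epoch

**Lemma 4.** Let $W_j$ be continuous and concave on $[0,d_j]$. Suppose $y$ maximizes $\sum_jW_j(y_j)$ subject to $Ay\le c$. For every $c'\ge0$, there is a maximizer $y'$ subject to $Ay'\le c'$ with $\|y'-y\|\lesssim\|c'-c\|$. The constant depends only on $A$.

Split the last $s$ periods into an *epoch* $B$ and a remainder $I$, with $1\le|I|\le|B|$. Let $c$ be the current capacity, and let $\hat q$ solve $\mathrm{Fld}(c,s)$. Choose $q_j\in\{0,\hat q_j,1\}$ with $\|q-\hat q\|\le w$.

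During $B$, serve each query with $U_t\le q_{j_t}$ if it fits, and call it *blocked* if it does not. Reject all other queries. With $c'$ the capacity left afterwards, define

$$\mathrm{Myopic}=\mathrm{LP}(c,B\cup I)-\sum_{t\in B}\tilde r_tx_t-\mathrm{LP}(c',I).$$

**Lemma 5.** Let $B$ and $I$ be $(\Delta,\hat q)$-balanced with $\Delta\ge1$, and put $\Gamma=sw+\Delta$.

(a) At most $O(\Gamma)$ queries are blocked, and $\mathrm{Myopic}\lesssim\Gamma$. Moreover, $\mathrm{LP}(c',I)$ has a solution within $O(\Gamma)$ of $N^I(\hat q)$, and $\mathrm{Fld}(c',|I|)$ has a solution within $O(\Gamma/|I|)$ of $\hat q$.

(b) There is a constant $K_4$ such that $\mathrm{Myopic}\lesssim\Lambda\Gamma^2/|I|$ whenever, for all $j$,

$$q_j>0\Rightarrow s\hat q_j-|B|q_j\ge K_4\Delta,\qquad q_j<1\Rightarrow s(1-\hat q_j)-|B|(1-q_j)\ge K_4\Delta.\tag{6}$$

### 4.2. Policy and Regret Analysis

Put $s_0=T$ and $s_{\ell+1}=\lfloor s_\ell/2\rfloor$, ending at $s_L=1$. Epoch $B_\ell$ starts with $s_\ell$ periods left and is followed by the block $I_\ell$ of the last $s_{\ell+1}$ periods.

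> **Algorithm 1.** The inputs are an anchor $q^\circ\in[0,1]^n$ and widths $w_\ell\in[0,1/6]$. Set $\hat q^{-1}=q^\circ$. For $\ell=0,\dots,L-1$:
>
> 1. With $c$ the current capacity, let $\hat q^\ell$ be the solution of $\mathrm{Fld}(c,s_\ell)$ nearest to $\hat q^{\ell-1}$ in Euclidean distance.
> 2. Obtain $q^\ell$ by rounding coordinates at most $w_\ell$ to $0$, and coordinates at least $1-w_\ell$ to $1$.
> 3. During $B_\ell$, serve exactly the queries that fit and have $U_t\le q^\ell_{j_t}$.
>
> Reject the last query.

For a small constant $\varepsilon>0$, define the *discounted discrepancy*

$$Z(G)=1+\max_j\max\Big\{|D_j^G(1)|,\ \sup_u\big(|D_j^G(u)|-\varepsilon|G|(u-q_j^\circ)^2\big)\Big\}.$$

It does not depend on the policy's decisions, and $Z(G)\le1+\|D^G\|\le1+|G|$. Put

$$Z_\ell=Z(B_\ell)+Z(I_\ell),\qquad h_\ell=\|\hat q^\ell-q^\circ\|,\qquad\Delta_\ell=Z_\ell+2\varepsilon s_\ell h_\ell^2.$$

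Sums over $\ell$ run from $0$ to $L-1$.

**Lemma 6.** Let $\varepsilon$ be sufficiently small. On every sample path, $B_\ell$ and $I_\ell$ are $(\Delta_\ell,\hat q^\ell)$-balanced, and (6) holds in epoch $\ell$ if $3K_4\Delta_\ell\le s_\ell w_\ell$. Furthermore,

$$\sum_\ell s_\ell h_\ell^2\lesssim Th_0^2+\sum_\ell\big(s_\ell w_\ell^2+Z_\ell^2/s_\ell\big),\tag{7}$$

$$\mathrm{LP}(C,[T])-V^\pi\lesssim1+Th_0^2+\sum_\ell\Big(s_\ell w_\ell^2+Z_\ell\mathbf 1\{6K_4Z_\ell>s_\ell w_\ell\}\Big).\tag{8}$$

**Lemma 7.** For deterministic $q^\circ$ and $G$, even $k\ge2$ and $Q\in\mathcal Q_k$, we have $(\mathbb E_QZ(G)^k)^{1/k}\lesssim\sqrt{k|G|}$.

**Theorem 2.** For all $T\ge2$, even $k\ge2$ and $\eta\ge1$:

1. $\sup_C\mathcal R(\mathcal Q_k,C)\lesssim k^2T^{1/(k+1)}$;
2. $\mathcal R(\mathcal Q_k,\rho T)\lesssim k^2T^{1/(k+2)}$ for every fixed $\rho\ge0$;
3. $\sup_C\mathcal R(\mathcal B_\eta,C)\lesssim\eta^{2/3}T^{1/3}$.

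**Proof of Theorem 2.** For parts 1 and 3, let $q^\circ$ solve $\mathrm{Fld}(C,T)$, so that $h_0=0$. Take $w_\ell=\min\{1/6,\xi_\ell/s_\ell\}$, with $\xi_\ell$ chosen below. If $w_\ell=1/6$, the $\ell$-th term of (8) is $O(s_\ell)=O(\xi_\ell^2/s_\ell)$. In every case that term is at most a constant times

$$\xi_\ell^2/s_\ell+Z_\ell\mathbf 1\{6K_4Z_\ell>\xi_\ell\}.\tag{9}$$

*Part 1.* By Lemma 7, the $L^k$ norm of $6K_4Z_\ell$ is at most $K_5\sqrt{ks_\ell}$ for a constant $K_5$. Choose $\xi_\ell=K_5\sqrt{ks_\ell}\,s_\ell^{1/(2k+2)}$. Since $Y\mathbf 1\{Y>\xi\}\le Y^k/\xi^{k-1}$ for $Y\ge0$, the expectation of (9) is

$$O\big(ks_\ell^{1/(k+1)}+\sqrt{ks_\ell}\,s_\ell^{-(k-1)/(2k+2)}\big)=O\big(ks_\ell^{1/(k+1)}\big).$$

Now sum over $\ell$, using $s_\ell\le2^{-\ell}T$ and $\sum_\ell2^{-\ell/(k+1)}\lesssim k$.

*Part 3.* Fact (A6) in Appendix A gives $\mathbb E_QZ_\ell^2\lesssim\eta s_\ell$. Choose $\xi_\ell=(\eta s_\ell^2)^{1/3}$. The expectation of (9) is then $O(\xi_\ell^2/s_\ell+\eta s_\ell/\xi_\ell)=O(\eta^{2/3}s_\ell^{1/3})$, and these terms sum geometrically.

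*Part 2.* Let $q^\circ$ solve $\mathrm{Fld}(\rho,1)$, and put $S=\lceil T^{(k+1)/(k+2)}/4\rceil$. Treat the first $T-S$ periods as one epoch $B$, with $q=\hat q=q^\circ$ and remainder $I$. Then run the policy of part 1 on $I$, keeping the anchor $q^\circ$.

Lemma 5 applies to $B$ with $w=0$ and $\Delta=Z(B)+Z(I)$. The margins required in (6) are $\Omega(S)$. Either (6) holds or $\Delta\gtrsim S$, and in both cases $\mathrm{Myopic}\lesssim\Delta^2/S$.

Lemma 5(a) also gives $Sh_0^2\lesssim\Delta^2/S$ for the second phase. Since (8) holds pathwise, it applies to that phase although its initial capacity is random. Lemma 7 with $k=2$ gives $\mathbb E_Q\Delta^2\lesssim T$. The regret is therefore

$$O\big(T/S+k^2S^{1/(k+1)}\big)=O\big(k^2T^{1/(k+2)}\big).\qquad∎$$

**Corollary 1.** Suppose the instance has a regular degenerate rate, and let $k=k(T)\ge2$. Then $\sup_C\mathcal R(\mathcal Q_k,C)$ is $O(\log^2T)$ if and only if $k=\Omega(\log T)$. It is polylogarithmic if and only if $k=\Omega(\log T/\log\log T)$.

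**Proof.** With $x=(\log T)/(k+1)$, the quantity $k^2T^{1/(k+1)}$ has order $(e^x/x^2)\log^2T$. Apply Theorems 1 and 2, together with $\mathcal Q_{k+1}\subseteq\mathcal Q_k$. ∎

## 5. Logarithmic Regret under Pairwise Independence

We now show that the polynomial rates disappear in the settings where $O(\log T)$ regret was known for IID arrivals. The following condition retains only the lower inequality of JMZ's second-order growth assumption.

**Assumption 2.** No $F_j$ is a point mass. A compact set $\Omega$ contains an optimal dual of every hindsight program $\mathrm{LP}(c,G)$. For some $\underline\alpha>0$ and all $\mu,\mu'\in\Omega$,

$$\sum_jp_j\big(F_j(a_j^\top\mu)-F_j(a_j^\top\mu')\big)\,a_j^\top(\mu-\mu')\ge\underline\alpha\sum_jp_j\big(a_j^\top(\mu-\mu')\big)^2.$$

Consider three settings:

- (i) every $F_j$ is a point mass, and $C$ is arbitrary;
- (ii) Assumption 2 holds, and $C$ is arbitrary;
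- (iii) $C=\rho T$, where $\rho$ is regular and not degenerate.

Setting (i) is within reach of the method of Vera and Banerjee (2021), and we include it for comparison.

**Lemma 8.** Let $q^\circ$ solve $\mathrm{Fld}(C,T)$. Run Algorithm 1 with $w_\ell=1/6$ in setting (i), and with $w_\ell=0$ in settings (ii) and (iii). On every sample path,

$$V^{\rm off}-V^\pi\lesssim1+\sum_\ell Z_\ell^2/s_\ell.$$

**Theorem 3.** In each of the three settings, $\mathcal R(\mathcal Q_2,C)\lesssim\log T$ and $\mathcal R(\mathcal B_\eta,C)\lesssim\log T+\eta$.

**Proof of Theorem 3.** The first bound follows from Lemmas 7 and 8, since $L\le\log_2T$. For the second, let $B_L$ be the last period. Then $Z_\ell\le2+\sum_{i\ge\ell}\|D^{B_i}\|$ and $|B_i|\le2^{\ell-i}s_\ell$. By Cauchy–Schwarz,

$$\sum_\ell Z_\ell^2/s_\ell\lesssim L+\sum_{i=0}^L\|D^{B_i}\|^2/|B_i|.$$

By (A6), the expectation of the right side is $O(L+\eta)$. ∎

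**Remarks.** The hard laws depend on $T$, and they correlate only the types. Given the types, rewards are independent with the prescribed distributions. The matching policies take $k$ or $\eta$ as input and solve $O(\log T)$ fluid programs. We have not classified non-regular rates, or determined the relative-entropy rate at a fixed degenerate $\rho$.

## Appendix A. Useful Known Results

**(A1) Conformal decomposition (Rockafellar 1969).** The *elementary* vectors of a linear subspace of $\mathbb R^N$ are its nonzero vectors of minimal support. There are finitely many up to scaling. Every $v$ in the subspace is a sum of elementary vectors whose nonzero coordinates have the same signs as the corresponding coordinates of $v$.

**(A2) Hoffman's bound.** The distance from $\mu$ to a nonempty polyhedron $\{\mu':M\mu'\le b\}$ is at most a constant, depending on $M$, times $\|(M\mu-b)^+\|$.

**(A3) Bonami's lemma (O'Donnell 2014, Chapter 9).** A polynomial $f$ of degree at most $k$ in uniform signs satisfies $\mathbb Ef^4\le9^k(\mathbb Ef^2)^2$. By Hölder's inequality, $\|f\|_2\le3^k\|f\|_1$.

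**(A4) Hardy's inequality.** For $b_i\ge0$, we have $\sum_s(\frac1s\sum_{i\le s}b_i)^2\le4\sum_ib_i^2$.

**(A5) Bernstein's moment bound.** A binomial variable with mean at most $b$ has centered $L^k$ norm $O(\sqrt{kb}+k)$, with an absolute constant.

**(A6) Discrepancy bounds (Massart 1990).** Placing the types side by side in $[0,1]$ makes $D_j^G(u)$ an increment of a uniform empirical process. The Dvoretzky–Kiefer–Wolfowitz inequality then gives $P(\|D^G\|>y)\le2e^{-y^2/(2|G|)}$, so $\mathbb E_P\exp(\|D^G\|^2/(6|G|))\le2$. The Donsker–Varadhan inequality $\mathbb E_QY\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^Y$ now gives, for disjoint blocks $G_1,\dots,G_d$ and $Q\in\mathcal B_\eta$,

$$\mathbb E_Q\sum_i\|D^{G_i}\|^2/|G_i|\le6(\eta+d).$$

## Appendix B. Missing Proofs for Sections 2 and 3

**Proof of Lemma 1.** The middle expression is the sum of $|\tilde r_t-\theta|$ over the $v$ units of queries that are added or removed in passing from $N_j^G(q_j)$ to $y$. Suppose one of these queries has rank $U$. Then $|N_j^G(u)-N_j^G(q_j)|\le v$ for every $u$ strictly between $q_j$ and $U$. By (2), $|U-q_j|\le2(v+2\Delta)/(p_j|G|)$. The Lipschitz property of $R_j$ completes the proof. ∎

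**Proof of Lemma 2.** Let $c_s$ be the capacity with $s$ periods left. For $\mu\in\mathcal M$, condition (1) gives the identity

$$\begin{aligned}
\mathrm{Loss}_s(\mu)&:=\mu^\top c_0+\sum_{t>T-s}|\tilde r_t-\tilde a_t^\top\mu|\,\mathbf 1\{x_t\ne x_t^*\}\\
&\;=\mu^\top c_s+\sum_{t>T-s}\big[(\tilde r_t-\tilde a_t^\top\mu)x_t^*-\tilde r_tx_t\big].
\end{aligned}\tag{10}$$

This quantity is nonnegative and nondecreasing in $s$. Also $\mathrm{Loss}_T(\mu^0)=\Phi-V^\pi$, where

$$\Phi=(\mu^0)^\top C+\sum_t(\tilde r_t-\tilde a_t^\top\mu^0)^+.$$

Define the *buffer* $g_s=\delta^\top(c_s-s\rho)$.

*Step 1: on $\mathcal E$, the hindsight optimum is close to $\Phi$.* Let $P'$ be $P$ or one of the $P_s$. Put

$$v=H^{-1}\Big(C-\sum_t\tilde a_tx_t^*\Big),\qquad\Delta=\|D^{[T]}\|.$$

The vector $v$ differs from the one defining $\mathcal E$ by a sum of $S$ independent bounded terms with total mean $O(z\sqrt S)$. For large $K_1$, Hoeffding's inequality and (4) show that this difference has norm greater than $X$ with probability $O(1/T)$.

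Under $P'$ the horizon consists of at most two IID pieces, and expected counts differ from those under $P$ by $O(z\sqrt S)$. Applying the Dvoretzky–Kiefer–Wolfowitz inequality to each piece gives $\mathbb E_{P'}\Delta^2\lesssim T+z^2S\lesssim X^2$. Hence $\Delta>T/K_1$ with probability $O(X^2/T^2)$.

On $\mathcal E$, outside these two exceptional events, $v\in[0,5X]^m$. Define

$$y_j=N_j^{[T]}(q_j^*)+e_jv_j\quad(j\in J),\qquad y_j=N_j^{[T]}(q_j^*)\quad(j\notin J).$$

Then $Ay=C$. Since $X,\Delta\le T/K_1$, the choice of $e_j$ ensures $0\le y_j\le N_j^{[T]}(1)$ when $K_1$ is large. Lemma 1 for $j\in J$, and (1) for $j\notin J$, show that $y$ earns at least $\Phi-O((X+\Delta)^2/T)$. Rounding $y$ down loses $O(1)$.

On all of $\mathcal E$ we have $\Phi=O(T)$, so the exceptional events contribute $O(X^2/T)$. Thus $\mathbb E_{P'}[\mathbf 1_{\mathcal E}(\Phi-V^{\rm off})]\lesssim X^2/T$. Since $V^{\rm off}\ge V^\pi$ on every path,

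$$\mathrm{Regret}_{P'}(\pi)\ge\mathbb E_{P'}[\mathbf 1_{\mathcal E}\,\mathrm{Loss}_S(\mu^0)]-O(X^2/T).\tag{11}$$

*Step 2: a small buffer is costly under a surge.* By (10),

$$\mathrm{Loss}_S(\mu^0)\ge\mathrm{Loss}_s(\mu^0)-\mathrm{Loss}_s(\mu^1)=\sum_{t>T-s}\zeta_{j_t}-g_s.$$

The event $\mathcal E\cap\{g_s\le z\sqrt s\}$ is determined by the first $T-s$ queries and the policy's random seed. It therefore has the same probability under $P_s$ and $P$. Under $P_s$ the sum above is independent of this event and has mean $2z\sqrt s$. Consequently,

$$zs^{-3/2}\,\mathbb E_{P_s}[\mathbf 1_{\mathcal E}\,\mathrm{Loss}_S(\mu^0)]\ge\frac{z^2}s\,P(\mathcal E,\ g_s\le z\sqrt s).\tag{12}$$

*Step 3: a large buffer is costly under $P$.* Let $d_t$ be the probability that $x_t\ne x_t^*$, given the first $t-1$ queries and the seed. If $\bar\alpha$ bounds the densities, then $P(|\tilde r_t-\tilde a_t^\top\mu^0|\le y)\le2\bar\alpha y$. The $t$-th summand in the first line of (10) therefore has conditional mean at least

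$$\int_0^\infty(d_t-2\bar\alpha y)^+dy=d_t^2/(4\bar\alpha).$$

Since $\mu^0>0$ and $\mathcal E$ is determined by time $T-S$,

$$\mathbb E_P[\mathbf 1_{\mathcal E}\,\mathrm{Loss}_S(\mu^0)]\gtrsim\mathbb E_P\Big[\mathbf 1_{\mathcal E}\Big(\|c_0\|+\sum_{t>T-S}d_t^2\Big)\Big].\tag{13}$$

Next write $g_s=\delta^\top c_0+\sum_{t>T-s}\delta^\top(\tilde a_tx_t-\rho)$. Each summand has conditional mean $O(d_t)$. Subtracting these means leaves a martingale sum $Y_s$ with $\mathbb E_PY_s^2\lesssim s$. As $z\lesssim\sqrt s$,

$$\frac{z^2}s\mathbf 1\{g_s>z\sqrt s\}\lesssim\min\Big\{1,\frac{|g_s|}s\Big\}^2\lesssim\min\Big\{1,\frac{\|c_0\|}s\Big\}^2+\Big(\frac1s\sum_{t>T-s}d_t\Big)^2+\frac{Y_s^2}{s^2}.$$

Sum over $s\in\mathcal S$. The first terms total at most $2\|c_0\|$, by comparison with an integral. The second terms total at most $4\sum_{t>T-S}d_t^2$, by (A4). The third terms have total expectation $O(\lambda)$. With (13), this gives

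$$\sum_{s\in\mathcal S}\frac{z^2}s\,P(\mathcal E,\ g_s>z\sqrt s)\lesssim\mathbb E_P[\mathbf 1_{\mathcal E}\,\mathrm{Loss}_S(\mu^0)]+\lambda.\tag{14}$$

*Step 4: combining the bounds.* Pathwise regret is nonnegative, so (3) implies

$$\mathrm{Regret}_Q(\pi)\ge\tfrac12\mathrm{Regret}_P(\pi)+\sum_{s\in\mathcal S}zs^{-3/2}\,\mathrm{Regret}_{P_s}(\pi).$$

The weights total at most $1$. Substituting (11), (12) and (14) proves (5). ∎

**Proof of Lemma 3.** Expectations in this proof are over uniform signs. The signs that generate $P_s$ have density $\varphi_s(\omega)=\prod_{t>T-s}(1+\sqrt{\nu/s}\,\omega_t)$. The part of $\varphi_s$ of degree at most $k$ has squared $L^2$ norm

$$\sum_{i\le k}\binom si(\nu/s)^i\le\sum_{i\le k}\frac{\nu^i}{i!}\le(\nu/k)^k\sum_{i\le k}\frac{k^i}{i!}\le(e\nu/k)^k.$$

Put $M=(9e\nu/k)^{k/2}$. By Cauchy–Schwarz and (A3), $|\mathbb E\varphi_sf|\le M\|f\|_1$ for every $f$ of degree at most $k$. The Hahn–Banach theorem gives a function $\psi_s$ with $|\psi_s|\le M$ and $\mathbb E\psi_sf=\mathbb E\varphi_sf$ for all such $f$. Then

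$$\chi:=1+2\sum_{s\in\mathcal S}zs^{-3/2}(\varphi_s-\psi_s)\ \ge\ \tfrac12+2\sum_{s\in\mathcal S}zs^{-3/2}\varphi_s.$$

Thus $\chi$ is a probability density whose Fourier coefficients of degrees $1,\dots,k$ vanish. For the density $(\chi(\omega)+\chi(-\omega))/2$, those of the odd degree $k+1$ vanish as well. This density is at least $\frac12+\sum_szs^{-3/2}\varphi_s$. The law of the queries it generates lies in $\mathcal Q_{k+1}$ and satisfies (3). ∎

## Appendix C. Missing Proofs for Section 4

**Proof of Lemma 4.** Append the slack variables, writing $v=(y,c-Ay)$. Among the optimal $v'=(y',c'-Ay')$, choose one nearest to $v$ in $\ell_1$. The vector $(v'-v,\,c-c')$ lies in the kernel of $[A\ \ \mathrm{Id}\ \ \mathrm{Id}]$. Decompose it by (A1) into elementary vectors $(g,b)$, where $b$ is the last block.

Suppose one of them has $b=0$. Then $v+g$ and $v'-g$ lie coordinatewise between $v$ and $v'$, so they are feasible for $c$ and $c'$ respectively. By separability and concavity, their total objective is at least that of $v$ and $v'$. Hence $v'-g$ is optimal and nearer to $v$, a contradiction.

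Every summand therefore has $b\ne0$. By finiteness, $\|g\|_1\lesssim\|b\|_1$. Since signs agree, summing gives $\|v'-v\|_1\lesssim\|c'-c\|_1$. ∎

**Proof of Lemma 5.** Let $\sigma=c-s\bar a(\hat q)\ge0$. An optimal dual of $\mathrm{Fld}(c,s)$ supports $\hat q$ and is orthogonal to $\sigma$. The same dual certifies two further facts:

- $N^G(\hat q)$ solves $\mathrm{LP}(\sigma+AN^G(\hat q),G)$ for every block $G$;
- $\hat q$ solves $\mathrm{Fld}(\sigma+|I|\bar a(\hat q),|I|)$.

(a) Put $y^B=N^B(q)$. Because $q_j\in\{0,\hat q_j,1\}$, we have $|y_j^B-|B|p_jq_j|\le\Delta$. Hence $y^B=N^B(\hat q)+O(\Gamma)$ and $Ay^B\le c+O(\Gamma)$.

If resource $i$ blocks a query, only $O(1)$ of that resource remains. The blocked queries then demand $O(\Gamma)$ of resource $i$ in total, so only $O(\Gamma)$ of them use it. Summing over $i$ bounds the number blocked. It follows that

$$c=\sigma+AN^{B\cup I}(\hat q)+O(\Delta),\qquad c'=\sigma+|I|\bar a(\hat q)+O(\Gamma)=\sigma+AN^I(\hat q)+O(\Gamma).$$

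Lemma 4 gives the two claimed solutions. It also gives a solution $y=N^{B\cup I}(\hat q)+O(\Delta)$ of $\mathrm{LP}(c,B\cup I)$.

Each of the three terms in $\mathrm{Myopic}$ is now within $O(\Gamma)$ of $\sum\tilde r_t\mathbf 1\{U_t\le\hat q_{j_t}\}$, summed over the corresponding block. These sums cancel.

(b) Put $y^I=y-y^B$. Then

$$\begin{aligned}
y_j^I&=p_j(s\hat q_j-|B|q_j)+O(\Delta),\\
N_j^I(1)-y_j^I&=p_j\big(s(1-\hat q_j)-|B|(1-q_j)\big)+O(\Delta).
\end{aligned}$$

For large $K_4$, condition (6) makes the first quantity nonnegative when $q_j>0$, and the second when $q_j<1$. When $q_j=0$, the first equals $y_j\ge0$. When $q_j=1$, the second equals $N_j^{B\cup I}(1)-y_j\ge0$.

Thus $Ay^B\le Ay\le c$, nothing is blocked, and $y^I$ is feasible for $\mathrm{LP}(c',I)$. Therefore

$$\mathrm{Myopic}\le\sum_j\big[W_j^{B\cup I}(y_j)-W_j^B(y_j^B)-W_j^I(y_j^I)\big].$$

Apply Lemma 1 at $\hat q$, using its left inequality for $B\cup I$ and its right inequality for $B$ and $I$, where $v=O(\Gamma)$. The linear terms and the sums cancel, leaving $O(\Lambda\Gamma^2/|I|)$. ∎

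**Proof of Lemma 6.** Take $\varepsilon\le\min_jp_j/4$. Balancedness follows from $(u-q_j^\circ)^2\le2|u-\hat q_j^\ell|+2h_\ell^2$.

We have $|I_\ell|\ge s_\ell/3$. For an unrounded coordinate, both margins in (6) are therefore at least $s_\ell w_\ell/3$. For a rounded coordinate, the one required margin is at least $5s_\ell/6-2s_\ell/3\ge s_\ell w_\ell$. This proves the claim about (6).

By Lemma 5(a) and the choice of $\hat q^{\ell+1}$,

$$h_{\ell+1}\le h_\ell+K\big(w_\ell+Z_\ell/s_\ell+2\varepsilon h_\ell^2\big),$$

with $K$ independent of $\varepsilon$. Take $2K\varepsilon\le0.1$. Since $h_\ell\le1$ and $1.1/\sqrt2<0.8$,

$$\sqrt{s_{\ell+1}}\,h_{\ell+1}\le0.8\sqrt{s_\ell}\,h_\ell+K\big(\sqrt{s_\ell}\,w_\ell+Z_\ell/\sqrt{s_\ell}\big).$$

The triangle inequality in $\ell_2$ gives (7).

If $3K_4\Delta_\ell\le s_\ell w_\ell$, Lemma 5(b) gives $\mathrm{Myopic}_\ell\lesssim s_\ell w_\ell^2$. Otherwise Lemma 5(a) gives $\mathrm{Myopic}_\ell\lesssim\Delta_\ell$. In that case either $\Delta_\ell\le4\varepsilon s_\ell h_\ell^2$, or $\Delta_\ell\le2Z_\ell$ and $6K_4Z_\ell>s_\ell w_\ell$. Hence

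$$\mathrm{Myopic}_\ell\lesssim s_\ell h_\ell^2+s_\ell w_\ell^2+Z_\ell\mathbf 1\{6K_4Z_\ell>s_\ell w_\ell\}.$$

Telescoping gives $\mathrm{LP}(C,[T])-V^\pi=\sum_\ell\mathrm{Myopic}_\ell+O(1)$. Finally, $Z_\ell\le2s_\ell$ implies

$$Z_\ell^2/s_\ell\lesssim s_\ell w_\ell^2+Z_\ell\mathbf 1\{6K_4Z_\ell>s_\ell w_\ell\}.$$

Combining these bounds with (7) proves (8). ∎

**Proof of Lemma 7.** Put $N=|G|$. The claim is trivial if $k\ge N$, so assume $k<N$. Fix $j$, and extend $D=D_j^G$ to be constant on each side of $[0,1]$.

The $k$-th moment of an increment of $D$ is the same under $Q$ and $P$. By (A5), an increment over an interval of length at most $b$, where $b\ge k/N$, has $L^k$ norm $O(\sqrt{kNb})$. In particular, $D(1)$ and $D(q_j^\circ)$ have norm $O(\sqrt{kN})$.

For each $i\ge0$ with $2^{-i}\ge k/N$, consider the cells of the grid $q_j^\circ+2^{-i}\mathbb Z$ that lie within distance $2\sqrt{2^{-i}/\varepsilon}$ of $q_j^\circ$. There are $O(2^{i/2})$ of them. Let $\Xi_i$ be the largest absolute increment of $D$ over such a cell. Since $k\ge2$,

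$$\|\Xi_i\|_k\lesssim2^{i/4}\sqrt{kN2^{-i}},\qquad\text{so}\qquad\Big\|\sum_i\Xi_i\Big\|_k\lesssim\sqrt{kN}.$$

Given $u\in[0,1]$, put $d=|u-q_j^\circ|$. Take the largest of these indices $i$ with $2^{-i}\ge\varepsilon d^2/2$. Then

$$2^{-i}\le\varepsilon d^2+2k/N,\qquad d+2^{-i}\le2\sqrt{2^{-i}/\varepsilon}.$$

Round $u$ down and up to the level-$i$ grid. By binary expansion, each resulting point is reached from $q_j^\circ$ using at most one of the selected cells at each level. Monotonicity of $N_j^G$ then gives

$$|D(u)|\le|D(q_j^\circ)|+\sum_{i'}\Xi_{i'}+\varepsilon Nd^2+2k.$$

Subtract $\varepsilon Nd^2$, take the supremum over $u$ and $j$, and use $k\le\sqrt{kN}$. ∎

## Appendix D. Missing Proof for Section 5

**Proof of Lemma 8.** We drop the epoch index.

*Setting (i).* Here $\Lambda=0$, so $\mathrm{Myopic}\le0$ unless $18K_4\Delta>s$. For $\varepsilon\le1/(72K_4)$, that inequality forces $Z\gtrsim s$. Then $\mathrm{Myopic}\lesssim s\lesssim Z^2/s$, and telescoping proves the claim.

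*Settings (ii) and (iii).* Since $w=0$ and $h_0=0$, inequality (7) reduces the claim to

$$\mathrm{Myopic}\lesssim\Delta^2/s+sh^2.\tag{15}$$

Without point masses, a price vector $\mu$ supports exactly one vector, namely $q(\mu)=(1-F_j(a_j^\top\mu))_j$. Let $\hat\mu$ and $\tilde\mu$ be any optimal duals of $\mathrm{Fld}(c,s)$ and $\mathrm{LP}(c',I)$. Put $\tilde q=q(\tilde\mu)$ and $\Theta=\max_j|a_j^\top(\tilde\mu-\hat\mu)|$. Weak duality for $\mathrm{LP}(c,B\cup I)$ at $\tilde\mu$ gives

$$\mathrm{Myopic}\le\sum_{t\in B}|\tilde r_t-\tilde a_t^\top\tilde\mu|\,\mathbf 1\big\{x_t\ne\mathbf 1\{U_t\le\tilde q_{j_t}\}\big\}.\tag{16}$$

By Lemma 5(a), $\mathrm{LP}(c',I)$ has a solution $y'=N^I(\hat q)+O(\Delta)$. By complementary slackness, it serves all type-$j$ ranks below $\tilde q_j$ and none above. Thus (2) gives $\|\tilde q-\hat q\|\lesssim\Delta/s$. By (2) and Lemma 5(a), the sum (16) has $O(\Delta)$ nonzero terms.

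An unblocked query that contributes to (16) has a reward between its two prices, so it contributes at most $\Theta$. If a type-$j$ query is blocked, then $a_j\not\le c'$. This forces $y_j'<1$, and hence $\hat q_j\lesssim\Delta/s$. The reward of that query exceeds $a_j^\top\hat\mu$ by $O(\hat q_j)$. This follows from the Lipschitz property if $\hat q_j<1$, and from boundedness if $\hat q_j=1$. Therefore

$$\mathrm{Myopic}\lesssim\Delta(\Delta/s+\Theta).$$

To prove (15), it remains to choose the duals so that $\Theta\lesssim h+\Delta/s$.

In setting (ii), $\Omega$ also contains an optimal dual of $\mathrm{Fld}(c,s)$. Indeed, under IID sampling, the dual objective of $\mathrm{LP}(Nc/s,[N])$ divided by $N$ converges, uniformly on compact sets, to the fluid dual objective divided by $s$. Any limit point of minimizers in $\Omega$ is then a fluid minimizer. Choose $\hat\mu,\tilde\mu\in\Omega$. Assumption 2 gives $\Theta^2\lesssim\Theta\|\tilde q-\hat q\|$, so $\Theta\lesssim\Delta/s$.

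In setting (iii), cap each dual coordinate at the largest reward divided by the smallest positive entry of $A$. This preserves optimality, so we may take both duals bounded. All resources bind at $q^*$, so the unique dual $\mu^*$ is the only nonnegative solution of (1) at $q^*$.

If $q(\mu)$ is close enough to $q^*$, then $q_j^*>0$ implies $q_j(\mu)>0$, and $q_j^*<1$ implies $q_j(\mu)<1$. Hence $\mu$ violates (1) at $q^*$ by at most $\Lambda\|q(\mu)-q^*\|$. By (A2), $\|\mu-\mu^*\|\lesssim\|q(\mu)-q^*\|$. If $q(\mu)$ is not that close, the same bound follows from boundedness. Applying it to $\hat\mu$ and $\tilde\mu$ gives $\Theta\lesssim h+\Delta/s$. ∎
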